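# Strong KKT Conditions for Nonconvex Multiobjective Semi-Infinite Programming Problems

Claude

*Autonomous unpublished manuscript*

We ask when an efficient solution of a locally Lipschitz multiobjective semi-infinite problem in $\mathbb R^n$ has Karush-Kuhn-Tucker (KKT) multipliers that are positive on every objective. First, under a normal cone qualification, we show that it suffices for certain projections of a penalized Pareto front to have measure zero. This contains the strong KKT theorem of Barilla, Caristi, and Puglisi, and the measure condition is also necessary for Clarke regular data. Then we remove this condition at typical points. Assume bounded level sets, a compact index set, and the Mangasarian-Fromovitz qualification at the efficient solutions. If the data are $C^k$ in the decision variable, $k\in\{1,2\}$, with jointly continuous derivatives, and $n\le k+2$, the values of the strong KKT points contain an open dense subset of the Pareto front. For max-type objectives the same holds when $n\le k+1$. Finally, we prove that both dimension bounds are sharp.

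## 1. Preliminaries and Introduction

We begin with the notation and the tools used below; see [1, 2] for background.

For $A\subseteq\mathbb R^n$, $\operatorname{cone}(A)$ is the smallest convex cone containing $A\cup\{0\}$, and
$$A^-:=\{d\mid \langle d,a\rangle\le0\ \ \forall a\in A\},\qquad A^s:=\{d\mid \langle d,a\rangle<0\ \ \forall a\in A\}.$$
The contingent cone of $A$ at $x$ is denoted by $\Gamma(A,x)$, and $B(x,r)$ is a closed ball. A vector $\nu$ is a Fréchet normal to $A$ at $x\in A$ if $\langle\nu,x'-x\rangle\le o(|x'-x|)$ for $x'\in A$. The limiting normal cone $N(A,x)$ consists of the limits of Fréchet normals at points tending to $x$. The Clarke subdifferential is denoted by $\partial_c$.

Inequalities between vectors are componentwise, and $y_J:=(y_j)_{j\in J}$. "Null" refers to Lebesgue measure. A residual set is the complement of a meagre set.

**Theorem 1** (see [1–4]). *Let $\varphi$ be locally Lipschitz and let $A$ be closed.*

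(i) *The map $\partial_c\varphi$ is locally bounded, with closed graph and nonempty convex values, and $N(A,\cdot)$ has closed graph. The Clarke subdifferential of a sum is contained in the sum of the subdifferentials. If $x$ minimizes $\varphi$ locally on $A$, then $0\in\partial_c\varphi(x)+N(A,x)$.*

(ii) *If $\varphi$ is Clarke regular at $x$ and $\xi\in\partial_c\varphi(x)$, then $\varphi(x')\ge\varphi(x)+\langle\xi,x'-x\rangle-o(|x'-x|)$.*

(iii) *Let $\varphi(x)=\max_t\phi(x,t)$, with $t$ in a compact metric space and $\phi,\nabla_x\phi$ jointly continuous. Then $\partial_c\varphi(x)$ is the convex hull of the gradients $\nabla_x\phi(x,t)$ at the maximizing $t$. If $\varphi(x)=0$ and $0\notin\partial_c\varphi(x)$, then $N(\{\varphi\le0\},x)=\operatorname{cone}(\partial_c\varphi(x))$.*

(iv) *A real function on an open box of $\mathbb R^m$ that is nonincreasing in each variable is Fréchet differentiable almost everywhere.*

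(v) *Let $Y$ be a Polish space and $R\subseteq Y\times\mathbb R^n$ a Borel set. The projection of $R$ on $Y$ has the Baire property, and $R$ has a Baire measurable selection over this projection (Jankov-von Neumann). A Baire measurable map $Y\to\mathbb R^n$ has a continuous restriction to some residual set.*

The problem studied in this paper is
$$(\mathrm{MOSIP})\qquad \min\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad g_t(x)\le0,\ \ t\in T.$$
Here $T$ is arbitrary, and $f_i$, $i\in I:=\{1,\dots,p\}$, and $g_t$ are real-valued and locally Lipschitz on $\mathbb R^n$. The feasible set $M$ is closed. A point $x\in M$ is efficient if no $x'\in M$ satisfies $f(x')\le f(x)$ and $f(x')\ne f(x)$. We write $E$ for the efficient set and $P:=f(E)$ for the Pareto front. With $T(x):=\{t\mid g_t(x)=0\}$, put
$$F_x:=\bigcup_{i\in I}\partial_cf_i(x),\qquad G_x:=\bigcup_{t\in T(x)}\partial_cg_t(x),\qquad S_x:=\operatorname{cone}(F_x\cup G_x).$$
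We call $x\in M$ a *strong KKT point* if
$$0\in\sum_{i\in I}\alpha_i\partial_cf_i(x)+\sum_{t\in T(x)}\beta_t\partial_cg_t(x)\tag{1}$$
with all $\alpha_i>0$, all $\beta_t\ge0$, and only finitely many $\beta_t\neq0$.

For finitely many differentiable constraints, Maeda [5] derived (1) at an efficient $\hat x$ by means of the sets
$$Q^i:=\{x\in M\mid f_j(x)\le f_j(\hat x)\ \ \forall j\ne i\}.$$
Lipschitz versions are given in [6], and weakest constraint qualifications for smooth finite problems are studied in [7, 8].

For semi-infinite problems, following Kanzi [9], Barilla, Caristi, and Puglisi [10, Theorem 8] proved (1) under the objective qualification
$$F_{\hat x}^-\setminus\{0\}\subseteq\bigcup_{i\in I}(\partial_cf_i(\hat x))^s\tag{2}$$
and a strong Zangwill qualification. The latter places $G_{\hat x}^-$ in the closure of the cone of feasible directions of each $Q^i$. It therefore implies
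$$F_{\hat x}^-\cap G_{\hat x}^-\subseteq\bigcap_{i\in I}\Gamma(Q^i,\hat x).\tag{3}$$
Goberna and Kanzi [11, Theorem 6] use (2) and (3) for convex data, and Tung [12] works with tangential subdifferentials. As we shall see, (2) and (3) force $S_{\hat x}=\mathbb R^n$. They thus exclude every efficient solution that has a nonzero critical direction $d\in F_{\hat x}^-\cap G_{\hat x}^-$.

A second line of work starts from the theorem of Arrow, Barankin, and Blackwell [13] and its nonconvex extensions [14], which give density of the properly efficient values in $P$. Density says little about a typical value. Indeed, we show that the values of the strong KKT points can form a meagre set, even for $C^2$ data satisfying the Mangasarian-Fromovitz qualification.

Our proofs build on two known ideas. One is Clarke's use of a monotone value function to obtain multipliers at almost every constraint level [15]. The other is the persistence of positive linear dependence, as in Qi and Wei [16].

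In Section 2 we replace (2) and (3) by strictly weaker hypotheses. In Section 3 we obtain (1) at typical efficient solutions of a fixed nonconvex problem, under a Sard-type assumption that we verify for four classes of problems. In Section 4 we show that the dimension bounds for these classes are exact.

## 2. Necessary Conditions

For $x\in M$, set
$$\Lambda(x):=\Big\{\alpha\in\mathbb R^p_+\ \Big|\ 0\in\sum_{j\in I}\alpha_j\partial_cf_j(x)+N(M,x)\Big\}.$$
By Theorem 1(i), $\Lambda$ has closed graph. A set $J\subseteq I$ is *stationary at $x$* if some nonzero $\alpha\in\Lambda(x)$ vanishes outside $J$. The empty set is never stationary.

**Definition 2.** The *extended basic qualification* (EBQ) holds at $x\in M$ if $N(M,x)\subseteq S_x$.

This relaxes the basic qualification $N(M,x)\subseteq\operatorname{cone}(G_x)$; compare [17].

**Lemma 3.** *If $0\in\partial_cf_i(x)+S_x$ for every $i\in I$, then $x$ is a strong KKT point. This is the case if EBQ holds at $x$ and, for every $i$, some $\alpha\in\Lambda(x)$ has $\alpha_i=1$.*

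*Proof.* Add the $p$ inclusions and collect the terms with the same index, using the convexity of the subdifferentials. This gives (1) with all $\alpha_i\ge1$. The second assertion follows from the definitions. □

A map $h:\mathbb R^n\to\mathbb R^p$ is *level bounded* on $\Omega$ if $\{x\in\Omega\mid h(x)\le y\}$ is bounded for every $y$. The next lemma produces multipliers at front points that avoid prescribed null sets.

**Lemma 4.** *Let $h$ be locally Lipschitz and level bounded on a closed set $\Omega$. Let $\hat y$ belong to its Pareto front $P_h$, and let $i\in I$. For each nonempty $J\subseteq I\setminus\{i\}$, let $Z_J\subseteq\mathbb R^J$ be null. Then there are $J\subseteq I\setminus\{i\}$, $y^\ell\in P_h$, and $\alpha^\ell\in\mathbb R_+^J$ such that*

(a) *$y^\ell\to\hat y$ and $y_i^\ell\le\hat y_i$;*

(b) *$y_J^\ell\notin Z_J$ if $J\ne\emptyset$;*

(c) *every $x\in\Omega$ with $h(x)=y^\ell$ satisfies*
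$$0\in\partial_ch_i(x)+\sum_{j\in J}\alpha_j^\ell\partial_ch_j(x)+N(\Omega,x).\tag{4}$$

*Proof.* For $p=1$, take $y^\ell=\hat y$ and use Theorem 1(i). Let $p\ge2$, $I':=I\setminus\{i\}$, and $Y:=h(\Omega)$. All the sets $\{y\in Y\mid y\le y'\}$ are compact. Hence
$$v(z):=\min\{y_i\mid y\in Y,\ y_{I'}\le z\}$$
is well defined on the open box $\{z\mid z_j>\hat y_j\ \forall j\in I'\}$. It is nonincreasing, and $v\le\hat y_i$.

By Theorem 1(iv), we can choose differentiability points $z^\ell\to\hat y_{I'}$ with $z^\ell_J\notin Z_J$ for all nonempty $J\subseteq I'$. After passing to a subsequence, the support $J$ of $\nabla v(z^\ell)$ is constant. Put $\alpha_j^\ell:=-\partial_jv(z^\ell)>0$ for $j\in J$.

Let $y^\ell$ minimize the sum of the coordinates on
$$\{y\in Y\mid y_{I'}\le z^\ell,\ y_i\le v(z^\ell)\}.$$
Then $y^\ell\in P_h$ and $y_i^\ell=v(z^\ell)$. The sequence is bounded. Its cluster points lie in $Y$ and are $\le\hat y$, so they equal $\hat y$. This proves (a).

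If $y_j^\ell<z_j^\ell$, then $v$ does not change when $z^\ell_j$ is slightly decreased, so $j\notin J$. Thus $y_J^\ell=z_J^\ell$, which proves (b).

For $y\in Y$ near $y^\ell$ we have $y_{I'}\le z^\ell+(y-y^\ell)_{I'}$. Therefore
$$y_i\ge v\big(z^\ell+(y-y^\ell)_{I'}\big)=y_i^\ell-\sum_{j\in J}\alpha^\ell_j(y_j-y_j^\ell)+o(|y-y^\ell|).$$
Let $x\in\Omega$ with $h(x)=y^\ell$. Since $h$ is locally Lipschitz, $x$ is a local minimizer on $\Omega$ of
$$h_i+\sum_{j\in J}\alpha_j^\ell h_j+\varepsilon|\cdot-x|$$
for every $\varepsilon>0$. By Theorem 1(i), the closed set on the right of (4) is within $\varepsilon$ of the origin. This proves (c). □

**Definition 5.** The *null front condition* (NFC) holds at $\hat x\in E$ if, for each $i\in I$, there are $r>0$, a neighbourhood $U$ of $\hat x$, and a locally Lipschitz function $\theta\ge0$ with the following properties, where $\Omega:=M\cap B(\hat x,r)$.

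(a) We have $\theta(\hat x)=0$ and $\partial_c\theta(\hat x)\subseteq S_{\hat x}$. Moreover, $\theta(x)>0$ whenever $x\in\Omega\setminus\{\hat x\}$ and $f(x)=f(\hat x)$.

(b) Let $h$ be obtained from $f$ by replacing $f_i$ with $f_i+\theta$. Let $X$ be the set of points $x\in U$ that are efficient for $h$ on $\Omega$ and satisfy $h_i(x)\le h_i(\hat x)$. Then $f_J(X)$ is null in $\mathbb R^J$ for every $J\subseteq I\setminus\{i\}$ that is stationary at $\hat x$.

The function $\theta=|\cdot-\hat x|^2$ always satisfies (a). So does $\theta=0$ when no other point of $\Omega$ has the value $f(\hat x)$. Condition (b) asks that a first-order dependence among the objectives at $\hat x$ be reflected in the size of the nearby front.

**Theorem 6** (strong KKT necessary condition). *If EBQ and NFC hold at an efficient solution $\hat x$, then $\hat x$ is a strong KKT point.*

*Proof.* Fix $i$ and use the notation of Definition 5. Suppose that $x\in\Omega$ and $h(x)\le h(\hat x)$. Efficiency gives $f(x)=f(\hat x)$ and $\theta(x)=0$, so $x=\hat x$. Hence $\hat y:=h(\hat x)$ belongs to $P_h$, and $\hat x$ is its only preimage in $\Omega$.

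Apply Lemma 4 with $Z_J:=f_J(X)$ if $J$ is stationary at $\hat x$, and $Z_J:=\emptyset$ otherwise. Choose $x^\ell\in\Omega$ with $h(x^\ell)=y^\ell$. By compactness, $x^\ell\to\hat x$. For large $\ell$ we therefore have $x^\ell\in X$ and $N(\Omega,x^\ell)=N(M,x^\ell)$. Since $y_J^\ell=f_J(x^\ell)$, Lemma 4(b) shows that the set $J$ given by the lemma is not stationary at $\hat x$.

If $(\alpha^\ell)$ were unbounded, we could divide (4) by $|\alpha^\ell|$ and pass to the limit along a subsequence. This would make $J$ stationary at $\hat x$. So $(\alpha^\ell)$ has a cluster point $\alpha$, and
$$0\in\partial_cf_i(\hat x)+\partial_c\theta(\hat x)+\sum_{j\in J}\alpha_j\partial_cf_j(\hat x)+N(M,\hat x)\subseteq\partial_cf_i(\hat x)+S_{\hat x}.$$
Lemma 3 completes the proof. □

Part (i) of the next theorem shows that Theorem 6 contains [10, Theorem 8] and, for real-valued constraints, [11, Theorem 6]. Parts (i) and (ii) are exact penalty arguments, in which $X$ reduces to one point. Part (iii) uses the extra freedom allowed by NFC.

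**Theorem 7.** *Let $\hat x$ be efficient.*

(i) *If (2) and (3) hold, then $S_{\hat x}=\mathbb R^n$, and EBQ and NFC hold at $\hat x$.*

(ii) *Let the objectives and the active constraints be Clarke regular at $\hat x$. If $\hat x$ is a strong KKT point, then NFC holds. Thus, for such data and under EBQ, NFC is equivalent to the strong KKT condition.*

(iii) *Let $d\ge0$ be an integer, and let $\hat x$ be the only point of $\Omega=M\cap B(\hat x,r)$ with value $f(\hat x)$. Suppose that the efficient set of $f$ on $\Omega$ has zero $(d+1)$-dimensional Hausdorff measure, and that no $J$ with $|J|\le d$ is stationary at $\hat x$. Then NFC holds.*

*Proof.* (i) Suppose that $0\ne u\in F_{\hat x}^-\cap G_{\hat x}^-$. By (2), the Clarke derivative of some $f_i$ in the direction $u$ is negative. By (3), there are $\tau_\ell\downarrow0$ and $u^\ell\to u$ with $\hat x+\tau_\ell u^\ell\in Q^i$. For large $\ell$ these points have a smaller value of $f_i$ than $\hat x$, contrary to efficiency.

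So the convex cone $S_{\hat x}$ has polar $\{0\}$ and equals $\mathbb R^n$. EBQ follows. For NFC, take $r=1$ and $\theta=L|\cdot-\hat x|$, with $L$ larger than a Lipschitz constant of $f_i$ on $B(\hat x,1)$. Then $X=\{\hat x\}$.

(ii) Fix $i$ and normalize (1) so that $\alpha_i=1$. By Theorem 1(ii), the function $\varphi:=\sum_j\alpha_j(f_j-f_j(\hat x))$ satisfies $\varphi(x)\ge-o(|x-\hat x|)$ on $M$. Hence there is a finite nondecreasing function $\eta\ge0$, with $\eta(\tau)\to0$ as $\tau\downarrow0$, such that
$$\varphi(x)\ge-\eta(|x-\hat x|)\,|x-\hat x|\qquad(x\in M).$$
Put
$$\theta(x):=\sum_{j\ne i}\alpha_j\max\{f_j(x)-f_j(\hat x),0\}+\int_0^{2|x-\hat x|}\eta(\tau)\,d\tau+|x-\hat x|^2.$$
The last two terms are convex and have zero derivative at $\hat x$, so $\partial_c\theta(\hat x)\subseteq\operatorname{cone}(F_{\hat x})$. Moreover, $f_i(x)+\theta(x)\ge f_i(\hat x)+|x-\hat x|^2$ on $M$. Again $X=\{\hat x\}$.

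(iii) Take $\theta=0$. A stationary $J$ has $|J|\ge d+1$, and Lipschitz maps preserve sets of zero Hausdorff measure. □

**Example 8.** In $\mathbb R^3$, let
$$f_j(x)=(x_1-j+2)^2+x_2^2+(x_3-2)^2,\qquad j=1,2,3,$$
and $g_t(x)=x_2\cos t+x_3\sin t-1$ for $t\in[0,2\pi]$. At $\hat x=(1/2,0,1)$,
$$\nabla f_j(\hat x)=(5-2j,0,-2),\qquad N(M,\hat x)=\operatorname{cone}(G_{\hat x})=\mathbb R_+(0,0,1).$$
The point $\hat x$ is the unique minimizer of $f_2+f_3$ on $M$. It is therefore efficient, and $Q^1=\{\hat x\}$. The direction $(0,1,0)$ violates both (2) and (3), even if the contingent cones are replaced by their closed convex hulls.

On the other hand, no singleton is stationary, and the efficient set on $M\cap B(\hat x,r)$ lies on the line $\{(s,0,1)\}$. Theorem 7(iii), with $d=1$, shows that Theorem 6 applies.

## 3. Generic Necessary Conditions

In this section the problem is fixed, and topological notions refer to the relative topology of $P$.

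**Definition 9.** MOSIP has the *generic strong KKT property* if

(a) each point of some open dense subset of $P$ is the value of a strong KKT point, and

(b) for each $y$ in some residual subset of $P$, every $x\in M$ with $f(x)=y$ is a strong KKT point.

For $x\in M$, put
$$A_j(x):=\partial_cf_j(x)\quad(j\in I),\qquad A_0(x):=\{\nu\in N(M,x)\mid|\nu|=1\}.$$
These maps are locally bounded and have closed graphs. We call $x$ *singular* if one of the sets $A_0(x),\dots,A_p(x)$ has more than one element. Let $\Sigma_J$ be the set of singular efficient solutions at which $J$ is stationary. The next theorem needs a Sard-type property only on these sets.

**Theorem 10** (generic strong KKT condition). *Let $f$ be level bounded on $M$, and let EBQ hold at every efficient solution. If $f_J(\Sigma_J)$ is null in $\mathbb R^J$ for every nonempty $J\subsetneq I$, then MOSIP has the generic strong KKT property.*

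*Proof.* The argument has four steps.

*Step 1.* By level boundedness, $f$ maps closed subsets of $M$ to closed sets. The set $f(M)\setminus P$ is the union over $m\ge1$ of the closed sets
$$\{y\in f(M)\mid \exists y'\in f(M):\ y'\le y,\ 1/m\le|y-y'|\le m\}.$$
Hence $P$ is a $G_\delta$ set, and so it is a Polish space.

For $R\in\mathbb N$, let $M_R$ be the set of $x\in M$ such that, for every $i$, some $\alpha\in\Lambda(x)$ has $\alpha_i=1$ and $|\alpha|\le R$. This set is closed, and its efficient points are strong KKT points by Lemma 3.

Put $E_0:=E\setminus\bigcup_RM_R$, a Borel set. It suffices to prove that $f(E_0)$ is meagre. Indeed, this gives Definition 9(b). The closed sets $P\cap f(M_R)$ then cover a residual set, so the union of their interiors is dense. This gives Definition 9(a).

*Step 2.* Suppose that $f(E_0)$ is not meagre. By Theorem 1(v), there are a nonempty open $W\subseteq P$, a dense subset $D$ of $W$, and a continuous map $\sigma:D\to E_0$ with $f(\sigma(y))=y$.

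For $K\subseteq I\cup\{0\}$, let $C_K$ be the set of $x\in M$ at which
$$\sum_{j\in K}\mu_jb_j=0\quad\text{for some }b_j\in A_j(x)\ (j\in K),\quad 0\ne\mu\in\mathbb R^K_+.\tag{5}$$
Each $C_K$ is closed, and $C_\emptyset=\emptyset$.

Choose $\hat y\in D$ for which the family $\{K\mid\sigma(\hat y)\in C_K\}$ is minimal under inclusion. By continuity, nearby points of $D$ give subfamilies, and hence the same family. Shrink $W$ around $\hat y$, and $D$ accordingly, so that the family is constant on $D$.

Put $\hat x:=\sigma(\hat y)$ and $X:=\overline{\sigma(D)}$. Since $f(X)$ and the sets $C_K$ are closed,
$$W\subseteq f(X),\qquad \hat x\in C_K\ \Longrightarrow\ X\subseteq C_K.\tag{6}$$
Moreover, if $x^\ell\in X$ and $f(x^\ell)\to\hat y$, then $x^\ell\to\hat x$. To see this, choose $d^\ell\in D$ with $|\sigma(d^\ell)-x^\ell|+|d^\ell-f(x^\ell)|<1/\ell$ and use the continuity of $\sigma$.

*Step 3.* Fix $i\in I$. Apply Lemma 4 to $f$ on $M$, with $Z_J:=f_J(\Sigma_J)$. By Step 2, for large $\ell$ there are $x^\ell\in X\cap E$ with $f(x^\ell)=y^\ell$, and $x^\ell\to\hat x$. Inclusion (4) gives an identity
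$$a_i+\sum_{j\in K}\lambda_ja_j=0,\qquad \lambda\in\mathbb R^K_+,\quad a_j\in A_j(x^\ell)\ \ (j\in K\cup\{i\}),\tag{7}$$
with $K=J$ or $K=J\cup\{0\}$. We claim that (7) holds for some $K\not\ni i$ with $x^\ell\notin C_K$.

Suppose first that $x^\ell$ is singular. By Lemma 4(b), $J$ is not stationary at $x^\ell$. The elements of $A_0(x^\ell)$ are nonzero, so a relation (5) on $J$ or on $J\cup\{0\}$ would make $J$ stationary. Thus the original $K$ works.

Suppose next that $x^\ell$ is not singular. Choose a minimal $K\not\ni i$ for which (7) holds. A relation (5) on $K$ would have $b_j=a_j$. Subtracting it from (7), with the factor $\min\{\lambda_j/\mu_j\mid\mu_j>0\}$, would remove an index from $K$. This proves the claim.

*Step 4.* Pass to a subsequence on which $K$ is constant. Since $x^\ell\in X\setminus C_K$, (6) gives $\hat x\notin C_K$. The coefficients in (7) are therefore bounded, since otherwise normalization would give (5) at $\hat x$ in the limit.

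Passing to the limit in (7), we obtain $\alpha\in\Lambda(\hat x)$ with $\alpha_i=1$. As $i$ was arbitrary, $\hat x$ belongs to some $M_R$. This contradicts $\hat x\in E_0$. □

We now turn to hypotheses that involve only smoothness, boundedness, dimension, and the Mangasarian-Fromovitz qualification.

**Assumption $\mathrm A_k$.** The objectives have the form $f_j(x)=\max_{t\in T_j}\phi_j(x,t)$. The sets $T,T_1,\dots,T_p$ are compact metric spaces. The functions $g_t(x)$ and $\phi_j(x,t)$, together with their derivatives in $x$ up to order $k$, are jointly continuous. The map $f$ is level bounded on $M$, and $G_x^s\ne\emptyset$ for every $x\in E$.

**Theorem 11.** *MOSIP has the generic strong KKT property, for any number of objectives, in each of the following cases.*

(i) *$\mathrm A_k$ holds with $k\in\{1,2\}$, the objectives are $C^k$, and $n\le k+2$.*

(ii) *$\mathrm A_k$ holds with $k\in\{1,2\}$, and $n\le k+1$.*

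(iii) *$\mathrm A_1$ holds, the sets $T,T_j$ are finite unions of $C^\infty$ submanifolds of Euclidean spaces, and $g,\phi_j$ are restrictions of $C^\infty$ functions of $(x,t)$.*

(iv) *$\mathrm A_1$ holds, $T$ is finite, and the objectives are $C^1$.*

The proof uses two lemmas of classical type. The first goes back to Federer [18], and the second is a borderline Sard estimate in the spirit of Bates [19]. We prove the forms that we need.

**Lemma 12.** *The points at which a set $\Omega\subseteq\mathbb R^m$, $m\ge2$, has two linearly independent Fréchet normals form a countable union of Lipschitz images of subsets of $\mathbb R^{m-2}$.*

*Proof.* Let $\nu_1,\nu_2$ be such normals at $x$. Choose a rational $\varepsilon>0$ and independent rational vectors $u_1,u_2$ such that $|u_j-\nu_j|\le\varepsilon$ and
$$\max_j|\langle u_j,d\rangle|\ge4\varepsilon|d|\qquad\text{for }d\in L:=\operatorname{span}\{u_1,u_2\}.$$
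Choose a rational $\delta>0$ such that $\langle\nu_j,x'-x\rangle\le\varepsilon|x'-x|$ on $\Omega\cap B(x,\delta)$.

Group the points according to $(\varepsilon,u_1,u_2,\delta)$, and cut each group into countably many pieces of diameter at most $\delta$. For $x,x'$ in one piece, the inequalities at both points give $|\langle u_j,x'-x\rangle|\le2\varepsilon|x'-x|$. The projection of $x'-x$ on $L$ thus has length at most $|x'-x|/2$. Hence the projection of the piece on $L^\perp$ has a Lipschitz inverse. □

**Lemma 13.** *If $A\subseteq\mathbb R^2$ and $u:A\to\mathbb R$ satisfies $|u(a)-u(b)|\le C|a-b|^2$ for all $a,b\in A$, then $u(A)$ is null.*

*Proof.* We may assume that $A$ is a compact subset of the unit square. Fix $N\in\mathbb N$. Divide the unit square into squares of side $h$, and divide each of these into $N^2$ equal cells.

Suppose that every cell of a square meets $A$. Any two points of $A$ in this square are then joined by a chain in $A$ with at most $2N$ steps, each of squared length at most $5h^2/N^2$. The oscillation of $u$ in the square is at most $10Ch^2/N$. These squares contribute at most $10C/N$ to the measure of $u(A)$.

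In any other square meeting $A$, the oscillation is at most $2Ch^2$, and some cell lies in $V_h:=\{0<\operatorname{dist}(\cdot,A)\le2h\}$. These squares contribute at most $2CN^2\operatorname{area}(V_h)$. Let $h\to0$ and then $N\to\infty$. □

*Proof of Theorem 11.* By Theorem 1(iii), $N(M,x)=\operatorname{cone}(G_x)$ for $x\in E$. So EBQ holds on $E$. This cone contains no line, because $G_x^s\ne\emptyset$.

*Cases (i) and (ii).* Write $e(\tau)$ for an error term that is $o(\tau)$ if $k=1$ and $O(\tau^2)$ if $k=2$. Let $x\in E$, $\nu\in N(M,x)$, and $\xi\in\partial_cf_j(x)$. Taylor expansion of finitely many active functions gives
$$\langle\nu,x'-x\rangle\le e(|x'-x|)\qquad(x'\in M),$$
$$f_j(x')\ge f_j(x)+\langle\xi,x'-x\rangle-e(|x'-x|)\qquad(x'\in\mathbb R^n).$$
Consequently, if $J$ is stationary at $x$, there is $0\ne\gamma\in\mathbb R_+^J$ with
$$\langle\gamma,f_J(x')-f_J(x)\rangle\ge-e(|x'-x|)\qquad(x'\in M).\tag{8}$$

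Two distinct elements of $A_0(x)$ are independent Fréchet normals to $M$. Two distinct elements $\xi,\xi'$ of $A_j(x)$, $j\in I$, give independent Fréchet normals $(\xi,-1),(\xi',-1)$ to the epigraph of $f_j$ in $\mathbb R^{n+1}$. The latter situation does not occur in case (i).

By Lemma 12 and the bounds on $n$, the set $\Sigma_J$ is a countable union of sets $\pi(A)$, where $A\subseteq\mathbb R^k$ is bounded and $\pi$ is Lipschitz. Extend $u:=f_J\circ\pi$ to a Lipschitz map on $\mathbb R^k$. We show that $u(A)$ is null.

If $|J|>k$, this follows from the dimensions.

If $|J|=k$, almost every $a\in A$ is a density point of $\overline A$ at which $u$ is differentiable. At such a point $\Gamma(A,a)=\mathbb R^k$, so (8) gives $\gamma^{\mathsf T}Du(a)=0$. By the area formula, $u(A)$ is null.

If $|J|=1$ and $k=2$, then (8) shows that $A$ is the union over $m\ge1$ of the sets
$$\{a\in A\mid u(b)-u(a)\ge-m|b-a|^2\ \ \forall b\in A\cap B(a,1/m)\}.$$
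Cut each of these into countably many pieces of diameter at most $1/m$. Lemma 13 applies on each piece.

Thus $f_J(\Sigma_J)$ is null, and Theorem 10 applies.

*Case (iii).* We treat the indices and weights as additional variables, as in [20]. Let $J$ be stationary at $x\in E$, with a multiplier $\gamma$ normalized so that $\gamma_{j_0}=1$ for some $j_0\in J$. Then
$$\sum_{j\in J}\gamma_j\sum_a\mu_{ja}\nabla_x\phi_j(x,s_{ja})+\sum_b\beta_b\nabla g_{t_b}(x)=0.\tag{9}$$
Here the sums are finite, $s_{ja}$ maximizes $\phi_j(x,\cdot)$ on $T_j$, $\sum_a\mu_{ja}=1$, and $t_b\in T(x)$. Define a $C^\infty$ map $H$ with values in $\mathbb R^J$ by
$$H_j(x,s,t,\mu,\beta):=\sum_a\mu_{ja}\phi_j(x,s_{ja})+\delta_{jj_0}\sum_b\beta_bg_{t_b}(x).$$
Each index $s_{ja},t_b$ ranges over one of the given submanifolds that contains it. The weights range over the reals, subject to $\sum_a\mu_{ja}=1$.

At the point under consideration, $H=f_J(x)$, and all derivatives of $\langle\gamma,H\rangle$ vanish. For $x$ this is (9). For the indices it holds because they are maximizers. For $\mu$ it holds because $\phi_j(x,s_{ja})=f_j(x)$, and for $\beta$ because $g_{t_b}(x)=0$.

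So $f_J(x)$ is a critical value of one of countably many smooth maps. Sard's theorem and Theorem 10 give the result.

*Case (iv).* Repeat the proof of Theorem 10 with $Z_J:=\emptyset$, replacing $A_0$ by the finitely many maps
$$A_t(x):=\{\nabla g_t(x)\}\ \text{ if }g_t(x)=0,\qquad A_t(x):=\emptyset\ \text{ otherwise}.$$
These maps are locally bounded, have closed graphs, and generate $N(M,x)$ at every $x\in E$. Hence (4) again gives (7), and a limit of (7) again gives an element of $\Lambda(\hat x)$. All the maps now have at most one element at each point. The nonsingular argument of Step 3 therefore always applies, and no hypothesis on $\Sigma_J$ is needed. □

## 4. Sharpness of the Conditions

**Theorem 14.** *Let $k\ge1$ be an integer. In each of the following cases there is a biobjective problem satisfying $\mathrm A_k$ for which $P$ is an arc and the values of the efficient strong KKT points form a meagre subset of $P$.*

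(i) *$n\ge k+3$, the objectives are linear, $T$ consists of an interval and two points, and $g$ is $C^k$ in $(x,t)$.*

(ii) *$n\ge k+2$, there are two smooth constraints, one objective is linear, and the other is the maximum over $t\in[0,1]$ of a $C^k$ function of $(x,t)$.*

*Proof.* We first construct the front and then parametrize it by a critical set, in the manner of Whitney [21].

*Step 1.* Choose nowhere dense compact sets $D_\ell\subseteq[0,1]$, $\ell\ge1$, of positive measure, such that every nondegenerate subinterval of $[0,1]$ contains one of them. Put
$$\omega:=\sup_\ell2^{-\ell}\mathbf 1_{D_\ell},\qquad v(s):=-\frac12\int_0^s\omega(\tau)\,d\tau\quad(s\ge0).$$
The function $\omega$ is upper semicontinuous and vanishes on a residual subset of $[0,1]$. The function $v$ is Lipschitz, strictly decreasing on $[0,1]$, and constant on $[1,\infty)$.

The set $\{(t,\sigma)\in[0,1]^2\mid t\le\omega(\sigma)\}$ is closed. It is therefore the zero set of a $C^\infty$ function $c\ge0$ on $\mathbb R^2$. After scaling, $|\partial c/\partial\sigma|\le1/4$ on $[0,1]^2$.

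*Step 2.* Let $m\ge k+1$. We construct a compact set $\mathcal C\subseteq[0,1]^m$ and $C^k$ functions $\psi:\mathbb R^m\to[0,1]$ and $V:\mathbb R^m\to\mathbb R$ such that

(a) $\psi(\mathcal C)=[0,1]$, and on $\mathcal C$ we have $V=v\circ\psi$ and $\nabla V=0$;

(b) $V\ge v\circ\psi$ everywhere, and equality at $w\notin\mathcal C$ implies that $\psi(w)$ is rational.

Choose $\rho\in(0,1/2)$ with $2^{-m}<\rho^k$. Starting from $[0,1]^m$, divide each cube of side $a$ into $2^m$ equal cubic cells. Its children are the closed cubes of side $\rho a$ concentric with these cells. Let $\mathcal C$ be the set of points that lie in a cube of every generation.

Assign the interval $[0,1]$ to the initial cube. Divide the interval of each cube into $2^m$ equal subintervals, and assign one to each child. Let $\sigma_Q$ be the left endpoint of the interval of $Q$, and let $Q'$ be the parent of $Q$. Thus $\sigma_Q\ge\sigma_{Q'}$.

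For each noninitial cube $Q$, take smooth functions $\chi_Q,\tilde\chi_Q$ with values in $[0,1]$, supported in the interior of its cell. We require $\tilde\chi_Q=1$ near $Q$ and $\chi_Q=1$ on the support of $\tilde\chi_Q$. We take them to be translated and rescaled copies of two fixed functions. Define
$$\psi:=\sum_Q(\sigma_Q-\sigma_{Q'})\chi_Q,\qquad V:=\sum_Q\big(v(\sigma_Q)-v(\sigma_{Q'})\big)\tilde\chi_Q.$$
In each series, the terms of generation $\ell$ have disjoint supports, and their sum has $C^k$ norm $O(2^{-m\ell}\rho^{-k\ell})$. Both series therefore converge in $C^k$. On $\mathcal C$ the sums telescope and every term has zero gradient. This gives (a).

Outside the initial cube, $\psi=V=0$. If $w$ lies in a cube $Q'$ but in none of its children, then for some child $Q$,
$$\psi(w)=\sigma_{Q'}+(\sigma_Q-\sigma_{Q'})\chi_Q(w),\qquad V(w)=v(\sigma_{Q'})+\big(v(\sigma_Q)-v(\sigma_{Q'})\big)\tilde\chi_Q(w).$$
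If $\tilde\chi_Q(w)=0$, then $V(w)=v(\sigma_{Q'})$ and $\sigma_{Q'}\le\psi(w)\le\sigma_Q$. Otherwise, $\psi(w)=\sigma_Q$ and $V(w)\ge v(\sigma_Q)$. Since $v$ is strictly decreasing on $[0,1]$, (b) follows.

*Step 3.* For $(s,w)\in\mathbb R\times\mathbb R^m$, put
$$\phi(s,w,t):=t\big(\psi(w)-s-c(t,\psi(w))\big)+V(w),\qquad \Phi(s,w):=\max_{t\in[0,1]}\phi(s,w,t).$$
We claim that $\Phi(s,w)\ge v(s)$ for $s\ge0$. We also claim that, for $s\in[0,1]$, equality holds exactly when
$$\psi(w)=s,\qquad V(w)=v(s).\tag{10}$$

Write $\sigma=\psi(w)$. If $s\ge\sigma$, the choice $t=0$ gives
$$\Phi(s,w)\ge V(w)\ge v(\sigma)\ge v(s),$$
and the last inequality is strict if $\sigma<s\le1$.

If $0\le s<\sigma$, take $t:=\max_{[s,\sigma]}\omega>0$. Then $c(t,\cdot)$ vanishes at a point of $[s,\sigma]$, so $c(t,\sigma)\le(\sigma-s)/4$. Hence
$$\Phi(s,w)\ge v(\sigma)+\tfrac34t(\sigma-s)>v(\sigma)+\tfrac12t(\sigma-s)\ge v(s).$$
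Finally, $\Phi(\sigma,w)=V(w)$ because $c\ge0$. Both claims follow.

*Step 4.* For (ii), take $m=n-1$ and minimize $(s,\Phi(s,w))$ subject to $-s\le0$ and $|w|^2\le m+1$.

For (i), take $m=n-2$ and minimize $(s,z)$ in the variables $(s,w,z)$. The constraints are the same two, together with
$$\phi(s,w,t)-z\le0,\qquad t\in[0,1].$$

Both problems are level bounded. At every feasible point, $G_x^s$ contains $(1,-w)$ in case (ii), and $(1,-w,L)$ for large $L$ in case (i). So $\mathrm A_k$ holds. By Steps 2 and 3, both problems have the front
$$P=\{(s,v(s))\mid0\le s\le1\}.$$

Let $s\in(0,1)$ be irrational with $\omega(s)=0$. Such numbers form a residual set. Consider any feasible point with value $(s,v(s))$. By (10) and (b), $w\in\mathcal C$. The constraints $-s\le0$ and $|w|^2\le m+1$ are inactive.

Moreover, $\phi(s,w,t)=v(s)-t\,c(t,s)$, and $c(t,s)>0$ for $t>0$. So $t=0$ is the only maximizer, and the gradient of $\phi(\cdot,\cdot,0)$ at $(s,w)$ is $(0,\nabla V(w))=0$. In both problems the $s$-component of (1) therefore reads $\alpha_1=0$. Hence no strong KKT point has the value $(s,v(s))$. □

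**Remark 15.** Theorem 14 shows that the bounds in Theorem 11(i) and (ii) are exact. In particular, under $\mathrm A_2$ and with $C^2$ objectives, the generic strong KKT property always holds with up to four variables and can fail with five. The theorem also shows that $C^\infty$ in Theorem 11(iii) cannot be replaced by a finite order of smoothness independent of $n$, and that the finiteness of $T$ in Theorem 11(iv) cannot be dropped. For jointly $C^k$ data on smooth index sets, with $3\le k<\infty$, we do not determine the largest admissible dimension.
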